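\documentclass[12pt,a4paper]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb,bm}
\usepackage[paper=a4paper,top=2cm,left=2cm,right=2cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\REAL}{\mathbb{R}}
\newcommand{\Xs}{\mathbb{X}^*}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\thetav}{{\bm\theta}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\Large\bf A Short Proof of Quadratic Convergence for the\\ Structured Levenberg--Marquardt Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Yan, and Zheng prove that their weighted Levenberg--Marquardt (LM) iteration for binary tensor completion converges quadratically under a local residual error bound, for all damping exponents $1\le\delta\le2$ and with no condition on the rank of the Jacobian. We give a short, self-contained proof of this theorem. It compares the LM step with the displacement to a nearest root, as in the classical proof for $\delta=2$, but keeps the damping terms on both sides. By the triangle inequality, they cancel up to a term that can be absorbed. No singular value decomposition, error bound for the gradient, or preliminary convergence rate is needed. The constants and the convergence radius are explicit, and the quadratic estimates hold from the first iteration.
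\end{abstract}

\section{Introduction}\label{Sec-1}

Binary tensor completion fits a low-rank latent tensor to observed labels. The factors are not unique, so the solutions are not isolated and the Gauss--Newton matrix is singular at each of them. Chen, Yan, and Zheng \cite{CYZ26} treat this problem by a Levenberg--Marquardt (LM) method that is weighted by the curvature of the loss and damped by $\mu=\|G\|^\delta$, where $G$ is the vector of loss derivatives. Their main result \cite[Theorem~4.3]{CYZ26} gives local quadratic convergence for every $\delta\in[1,2]$ when $\|G\|$ bounds the distance to the root set.

The underlying technique is due to Yamashita and Fukushima \cite{YF01}, who compare the values of the LM model at the step and at the displacement to a nearest root. This proves a quadratic rate for $\delta=2$. In its usual form, the comparison gives only the order $1+\delta/2$ for $\delta<2$; see \cite[Proposition~3]{AAFV19}. Two further arguments are in use to close this gap. Fan and Yuan \cite{FY05} first obtain a limit point from the weaker rate and then apply singular-value perturbation theory there. The proof in \cite{CYZ26} adapts this route to variable weights. Fischer \cite{F02} instead works with the gradient of the squared residual, which inherits an error bound from the residual, and Ahookhosh et al.\ \cite[Proposition~4]{AAFV19} give a direct version of that argument. Behling and Fischer \cite{BF12} and Marumo et al.\ \cite{MOT23,MOT25} obtain quadratic rates for constrained or composite problems, with steps that approximately satisfy the optimality conditions of a convex subproblem. Fischer et al.\ \cite{FIS24} survey the area.

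We show that the original comparison already contains the quadratic rate. Let $e$ and $e_+$ be the distances to the root set before and after a step $\sv$. The comparison bounds the squared linearized residual by a multiple of
\[
 \mathcal O(e^4)+\mu\,(e^2-\|\sv\|^2).
\]
Dropping $\|\sv\|^2$ is what costs the order. A step cannot reduce the distance to a set by more than its own length, so $e-\|\sv\|\le e_+$, and the last term is at most $2\mu ee_+$. Since $\mu=\mathcal O(e)$, we obtain $e_+^2=\mathcal O(e^4+e^2e_+)$, and hence $e_+=\mathcal O(e^2)$.

This observation has two consequences.
\begin{enumerate}
\item The theorem of \cite{CYZ26} follows, under its original hypotheses and for all $\delta\in[1,2]$ at once, from one model comparison, Taylor's formula, and the triangle inequality.
\item Both quadratic estimates hold at every iteration. Their constant depends only on $\delta$ and the constants in the hypotheses, and not on the limit point.
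\end{enumerate}
The theorem belongs to \cite{CYZ26}, and its unweighted form to \cite{FY05}. The model comparison, the step bound, and the final summation follow \cite{YF01,FY05} and are proved again here. Our contribution is the cancellation of the damping terms, which to our knowledge has not been used for this purpose.

Section~\ref{Sec-2} recalls the model and the iteration, and Section~\ref{Sec-3} states the hypotheses. Section~\ref{Sec-4} gives the proof and compares it with earlier ones. Section~\ref{Sec-5} concludes.

\section{Binary triple model and damped step}\label{Sec-2}

We use the Euclidean norm and its operator norm. The identity matrix is $E$, and $B(\xv,r)$ is the open ball with center $\xv$ and radius $r$. The objective in \cite{CYZ26} has the form
\[
 F(\xv)=\sum_{\nu=1}^n f_\nu(\theta_\nu(\xv)),\qquad \xv\in\REAL^d.
\]
There, $\xv$ lists the entries of the three factors in a triple decomposition, $\thetav(\xv)\in\REAL^n$ lists the latent entries at the observed positions, and each $f_\nu$ is a penalized logistic loss. These particular choices play no role below. Put
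\[
 G(\xv)=\bigl(f_\nu'(\theta_\nu(\xv))\bigr)_{\nu=1}^n,\qquad
 J(\xv)=\mathrm D\thetav(\xv),\qquad
 H(\xv)=\operatorname{diag}\bigl(f_\nu''(\theta_\nu(\xv))\bigr).
\]
By the chain rule, $\nabla F=J^TG$ and $\mathrm DG=HJ$. The root set is $\Xs=\{\xv:G(\xv)=0\}$.

Fix $\delta\in[1,2]$. For $\xv\notin\Xs$, the exact LM step $\sv=\sv(\xv)$ is the solution of
\begin{equation}\label{eq:step}
 (J^THJ+\mu E)\,\sv=-J^TG,\qquad \mu=\|G\|^\delta,
\end{equation}
where $G$, $J$, and $H$ are evaluated at $\xv$. For $\xv\in\Xs$, we set $\sv(\xv)=0$. The iteration is
\begin{equation}\label{eq:iteration}
 \xv_{t+1}=\xv_t+\sv_t,\qquad \sv_t=\sv(\xv_t).
\end{equation}
The method of \cite{CYZ26} stops when $\nabla F(\xv_t)=0$. In that case $\sv_t=0$, so a terminating run is an eventually constant sequence \eqref{eq:iteration} and needs no separate treatment.

\section{Local residual error bound}\label{Sec-3}

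The hypotheses are those of \cite[Assumption~4.1]{CYZ26}.

\begin{assumption}\label{ass:basic}
The set $\Xs$ is closed, $\xv^\circ\in\Xs$, and $U=B(\xv^\circ,\rho)$ with $\rho>0$. The map $\thetav$ is $C^2$ on $U$, and each $f_\nu$ is $C^2$ near $\theta_\nu(U)$. There are positive constants $m,M_H,M_J,c$ such that, for all $\xv\in U$,
\[
 mE\preceq H(\xv)\preceq M_HE,\qquad \|J(\xv)\|\le M_J,
\]
and
\begin{equation}\label{eq:eb}
 c\,\dist(\xv,\Xs)\le\|G(\xv)\|.
\end{equation}
On $U$, the maps $H$ and $J$ have Lipschitz constants $L_H$ and $L_J$.
\end{assumption}

Set $K=M_HM_J$ and $L=(L_HM_J+M_HL_J)/2$. On $U$, the derivative $\mathrm DG=HJ$ is bounded by $K$ and has Lipschitz constant $2L$. Integrating it along the segment between $\xv,\yv\in U$ gives
\begin{align}
 \|G(\yv)-G(\xv)\|&\le K\|\yv-\xv\|,\label{eq:lip}\\
 \|G(\yv)-G(\xv)-H(\xv)J(\xv)(\yv-\xv)\|&\le L\|\yv-\xv\|^2.\label{eq:taylor}
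\end{align}

\section{Local quadratic convergence}\label{Sec-4}

\subsection{A one-step estimate}

The proof produces the constants
\[
 C_s=\sqrt{1+\frac{L^2}{mc^\delta}},\qquad
 a=\frac{2L^2}{c^2}\Bigl(\frac{M_H}{m}+C_s^4\Bigr),\qquad
 b=\frac{4M_HK^\delta}{c^2},\qquad
 C_q=\sqrt a+b,
\]
and the radius $r=\min\{1,\ \rho/(1+C_s),\ 1/(2C_q)\}$. Since $C_s\ge1$, we have $2r\le\rho$.

\begin{lemma}[One LM step]\label{lem:step}
Let Assumption~\ref{ass:basic} hold and let $\xv\in B(\xv^\circ,r)$. Write $\sv=\sv(\xv)$, $e=\dist(\xv,\Xs)$, and $e_+=\dist(\xv+\sv,\Xs)$. Then
\[
 \|\sv\|\le C_se,\qquad e_+\le C_qe^2\le e/2.
\]
\end{lemma}

\begin{proof}
If $e=0$, then $\sv=0$ and the claims hold. Let $e>0$, and let $\bar\xv\in\Xs$ be a root nearest to $\xv$. Then $e\le\|\xv-\xv^\circ\|<r\le1$ and $\|\bar\xv-\xv^\circ\|<2r$, so $\bar\xv\in U$. By \eqref{eq:eb} and \eqref{eq:lip}, $ce\le\|G\|\le Ke$. Since $1\le\delta\le2$, it follows that
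\begin{equation}\label{eq:mu}
 c^\delta e^2\le\mu\le K^\delta e.
\end{equation}

\textit{Step 1: Model comparison.}
The strictly convex quadratic
\[
 Q(\vv)=(G+HJ\vv)^TH^{-1}(G+HJ\vv)+\mu\|\vv\|^2
\]
has gradient $2J^TG+2(J^THJ+\mu E)\vv$, so $\sv$ minimizes it by \eqref{eq:step}. Also, \eqref{eq:taylor} gives $\|G+HJ(\bar\xv-\xv)\|\le Le^2$. Using $M_H^{-1}E\preceq H^{-1}\preceq m^{-1}E$, we obtain
\begin{equation}\label{eq:compare}
 \frac1{M_H}\|G+HJ\sv\|^2+\mu\|\sv\|^2
 \le Q(\sv)\le Q(\bar\xv-\xv)
 \le\frac{L^2}{m}e^4+\mu e^2.
\end{equation}
Dividing by $\mu$ and using the lower bound in \eqref{eq:mu} gives $\|\sv\|\le C_se$. In particular, $\|\xv+\sv-\xv^\circ\|<(1+C_s)r\le\rho$, so $\xv+\sv\in U$.

\textit{Step 2: Cancellation of the damping terms.}
The triangle inequality gives $e\le\|\sv\|+e_+$. Hence
\begin{equation}\label{eq:cancel}
 e^2-\|\sv\|^2=2e(e-\|\sv\|)-(e-\|\sv\|)^2\le2ee_+.
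\end{equation}
Move $\mu\|\sv\|^2$ to the right-hand side of \eqref{eq:compare}. By \eqref{eq:cancel} and the upper bound in \eqref{eq:mu},
\[
 \|G+HJ\sv\|^2\le M_H\Bigl(\frac{L^2}{m}e^4+2K^\delta e^2e_+\Bigr).
\]
The error bound \eqref{eq:eb} at $\xv+\sv$, followed by \eqref{eq:taylor} and $\|\sv\|\le C_se$, now yields
\[
 e_+^2\le\frac{\|G(\xv+\sv)\|^2}{c^2}
 \le\frac{2\|G+HJ\sv\|^2+2L^2\|\sv\|^4}{c^2}
 \le ae^4+be^2e_+.
\]
Thus $u=e_+/e^2$ satisfies $u(u-b)\le a$, which forces $u\le\sqrt a+b=C_q$. Finally, $C_qe\le C_qr\le1/2$.
\end{proof}

\subsection{Quadratic convergence of the iterates}

The next statement is \cite[Theorem~4.3]{CYZ26}, with explicit constants and with the estimates asserted for all $t$ instead of all sufficiently large $t$.

\begin{theorem}[Quadratic convergence of the exact iteration]\label{thm:main}
Let Assumption~\ref{ass:basic} hold, let $1\le\delta\le2$, and suppose that $\|\xv_0-\xv^\circ\|<r/(1+2C_s)$. Then the sequence \eqref{eq:iteration} remains in $B(\xv^\circ,r)\subset U$ and has a limit $\xv_\infty\in\Xs$. Writing $e_t=\dist(\xv_t,\Xs)$ and $C=2C_sC_q$, we have
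\[
 e_{t+1}\le Ce_t^2,\qquad
 \|\xv_{t+1}-\xv_\infty\|\le C\|\xv_t-\xv_\infty\|^2
 \qquad\text{for all }t\ge0.
\]
The Jacobian may be rank deficient, and its rank may vary on $U$.
\end{theorem}

\begin{proof}
\textit{Step 1: Invariance.}
Suppose that $\xv_0,\ldots,\xv_t\in B(\xv^\circ,r)$, as is the case for $t=0$. Lemma~\ref{lem:step} gives $\|\sv_i\|\le C_se_i\le C_s2^{-i}e_0$ for $i\le t$. Since $e_0\le\|\xv_0-\xv^\circ\|$,
\[
 \|\xv_{t+1}-\xv^\circ\|
 \le\|\xv_0-\xv^\circ\|+\sum_{i=0}^t\|\sv_i\|
 \le(1+2C_s)\|\xv_0-\xv^\circ\|<r.
\]
By induction, the lemma applies at every iterate. Hence $e_{t+1}\le C_qe_t^2\le e_t/2$ for all $t$, which proves the first estimate because $C_q\le C$.

\textit{Step 2: Convergence and rate.}
For every $t$, we have $\sum_{i\ge t}\|\sv_i\|\le C_s\sum_{i\ge t}e_i\le2C_se_t$. The iterates therefore converge to a point $\xv_\infty$ with $\|\xv_t-\xv_\infty\|\le2C_se_t$. This point is a root, because $e_t\to0$ and $\Xs$ is closed. Consequently $e_t\le\|\xv_t-\xv_\infty\|$, and
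\[
 \|\xv_{t+1}-\xv_\infty\|\le2C_se_{t+1}\le2C_sC_qe_t^2\le C\|\xv_t-\xv_\infty\|^2.\qedhere
\]
\end{proof}

\subsection{Comparison with earlier proofs}

The proof above shares four parts with those in \cite{CYZ26} and \cite{AAFV19}: the comparison \eqref{eq:compare}, the step bound, a Taylor expansion along the step, and the summation. All four already occur in the classical case $\delta=2$. The proofs differ in what they add to reach $\delta<2$.

The spectral proof in \cite{CYZ26}, following \cite{FY05}, first establishes convergence with order $1+\delta/2$. It then proves a Lipschitz bound for $H^{1/2}J$, separates the singular values that stay away from zero from those that vanish in the limit, and estimates the residual on each group. These estimates are assembled through a pseudoinverse-based error decomposition \cite[Lemma~4.2]{CYZ26}. The resulting constant involves the smallest positive singular value at the limit point.

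The gradient proof in \cite[Proposition~4]{AAFV19}, written for unweighted steps, avoids singular values. It introduces a second root, nearest to the new iterate. A further Taylor expansion toward that root, the Cauchy--Schwarz inequality, and a smallness condition bound $e_+$ by the norm of the gradient at the new iterate. A separate estimate, based on the normal equations and the change of the Jacobian along the step, then bounds that gradient.

Here, the single line \eqref{eq:cancel} and the scalar inequality $u(u-b)\le a$ replace these additional stages. The following example shows what is lost without \eqref{eq:cancel}.

\begin{example}[A linear residual]
Let $n=d=1$, $\theta_1(x)=x$, and $f_1(u)=u^2/2$. Then $G(x)=x$, $H=J=1$, $e=|x|$, and $\mu=e^\delta$. Direct calculation gives
\[
 |s|=\frac{e}{1+\mu},\qquad
 e_+=\frac{\mu e}{1+\mu},\qquad
 Q(s)=e_+^2+\mu s^2=\frac{\mu e^2}{1+\mu}.
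\]
The damping term makes up the fraction $1/(1+\mu)$ of $Q(s)$, which tends to one as $e\to0$. Discarding it gives $e_+\le\sqrt{Q(s)}\sim e^{1+\delta/2}$, although in fact $e_+\sim e^{1+\delta}$. By contrast, $e\le|s|+e_+$ holds with equality. The example also shows that the quadratic rate can fail for $0<\delta<1$.
\end{example}

\begin{remark}[Nonconvex constraints]
The linear system \eqref{eq:step} enters the proof only through the inequality $Q(\sv)\le Q(\bar\xv-\xv)$, so the subproblem need not be convex. Let $D\subset\REAL^d$ be any closed set containing $\xv^\circ$. Replace $\Xs$ by $\Xs\cap D$, and assume \eqref{eq:eb} for this set on $U\cap D$. At a nonroot point, let $\sv$ be any global minimizer of $Q$ subject to $\xv+\sv\in D$; one exists because $Q$ is coercive. The displacement $\bar\xv-\xv$ is feasible, so \eqref{eq:compare} still holds. Lemma~\ref{lem:step} and Theorem~\ref{thm:main} then hold for $\xv,\xv_0\in D$, with the same constants and proofs.
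\end{remark}

\section{Conclusion}\label{Sec-5}

The quadratic convergence theorem of Chen, Yan, and Zheng follows from the Yamashita--Fukushima comparison once the damping term of the computed step is retained. The two ends of the range $1\le\delta\le2$ are each used once: the bound $\mu\ge c^\delta e^2$ controls the length of the step, and the bound $\mu\le K^\delta e$ controls what remains after the cancellation. The rank and the spectrum of the Jacobian never enter the argument.

\end{document}
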